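\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ad}{A_\mathrm{d}}
\newcommand{\Bd}{B_\mathrm{d}}
\newcommand{\Cd}{C_\mathrm{d}}
\newcommand{\nd}{{n_\mathrm{d}}}
\newcommand{\xid}{\xi_\mathrm{d}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}

\title{\LARGE \bf
A Fundamental Lemma for Unknown Linear Exosystems:\\ Exact Experiment Lengths and the Cost of Good Conditioning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
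\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Data-driven repetitive control predicts trajectories from data that are affected by a disturbance generator. The aim of this paper is to determine which inputs, fixed in advance, make noise-free predictions of length $L$ possible for every controllable linear plant with $n$ states and $m$ inputs and every linear generator of order at most $\nu$. A necessary and sufficient condition is derived. With $s=L+n$, the shortest such input has exactly $(m+1)s+\nu-1$ samples. This is the same as for a known generator, and $m\nu$ fewer than persistency of excitation of order $s+\nu$ requires. For almost every input to succeed, exactly one more sample is needed per dimension of a semialgebraic family of candidate generator polynomials. Finally, for inputs of amplitude at most one and length $T\geq17(ms+\nu)$, the best attainable worst-case conditioning of the data, normalized by a constant of the plant, lies between absolute multiples of $\sqrt T\,2^{-102s\nu/T}$ and $\sqrt T\,2^{-s\nu/(4T)}$. Well-conditioned data therefore take $\Theta(s(m+\nu))$ samples.
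\end{abstract}

\section{INTRODUCTION}
Offsets, drifts and harmonics are commonly described as outputs of an autonomous linear system, called an exosystem. Such models underlie the internal model principle~\cite{Francis1976} and repetitive control. In practice, the order of the exosystem is often easier to bound than its frequencies are to determine.

Willems' fundamental lemma~\cite{Willems2005} replaces a plant model by a single record. For a controllable plant with $n$ states, an input that is persistently exciting of order $s=L+n$ yields data that span all trajectories of length $L$. This is the basis of Data-enabled Predictive Control (DeePC)~\cite{Coulson2019}. Shakouri et al.~\cite{Shakouri2025} showed that this excitation is also necessary if the input must work for every controllable plant.

An exosystem adds uncontrollable modes. To develop a repetitive version of DeePC, Dinkla et al.~\cite[Th.~2]{Dinkla2024} proved that the lemma survives this addition under excitation of order $s+\nd$, where $\nd$ is the dimension of the exosystem. The theorem of Yu et al.~\cite[Th.~1]{Yu2021} for uncontrollable systems needs order $L$ plus the degree of the minimal polynomial of the augmented system. If the disturbance has order $\nu\leq\nd$, this degree can be $n+\nu$ even after the unexcited modes are removed. With $m$ inputs, the resulting guarantee takes $(m+1)(s+\nu)-1$ samples. Weaker sufficient conditions exist when the exosystem is \emph{known}. They are due to Padoan et al.~\cite{Padoan2025} for constant disturbances, and to Liu et al.~\cite[Prop.~1]{Liu2026} in general.

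These results leave open how much excitation an \emph{unknown} exosystem demands, and how well conditioned a short record can be. This paper answers both questions for a single experiment whose input is fixed in advance and must work for all controllable plants of order $n$ and all initial states.
\begin{enumerate}
\item For any family of candidate exosystem polynomials of degree $\nu$, the inputs that work are characterized. The shortest has $T_0=(m+1)s+\nu-1$ samples, whatever the family (Theorem~\ref{thm:exact}).
\item For a semialgebraic family of dimension $p$, almost every input of length $T$ works if and only if $T\geq T_0+p$ (Theorem~\ref{thm:generic}).
\item For bounded inputs, an arbitrary exosystem of order $\nu$ and $T\geq17(ms+\nu)$, the optimal worst-case conditioning decays exponentially in $s\nu/T$. The upper and lower bounds differ only in absolute constants, in the prefactor and in the exponent (Theorem~\ref{thm:cond}).
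\end{enumerate}
Thus the disturbance costs $\nu$ samples if exact data are available, whereas well-conditioned data need a length of at least order $s\nu$.

Section~\ref{sec:prelim} fixes the model and the definitions. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:examples} evaluates the lengths for a scalar plant and for a lifted periodic plant, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{System and Disturbance Model}
As in~\cite{Dinkla2024}, consider the deterministic linear time-invariant (LTI) system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=Ax_k+Bu_k+\Bd d_k,\label{eq:sysx}\\
d_{k+1}&=\Ad d_k,\\
y_k&=Cx_k+Du_k+\Cd d_k,
\end{align}
\end{subequations}
with $x_k\in\R^n$, $u_k\in\R^m$ and $d_k\in\R^{\nd}$. The positive integers $n,m,L,\nu$ are given and $s:=L+n$. The dimensions of $d_k$ and $y_k$ are unrestricted. An \emph{experiment} consists of a system~\eqref{eq:sys}, initial states $x_0,d_0$, and an input $u=(u_0,\dots,u_{T-1})$.

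Let $\M_\nu\cong\R^\nu$ be the set of monic real polynomials of degree $\nu$. Prior knowledge of the disturbance is expressed by a nonempty set $\M\subseteq\M_\nu$.

\begin{defn}[Admissibility]
An experiment is \emph{$\M$-admissible} if $(A,B)$ is controllable and $\mu(\Ad)d_0=0$ for some $\mu\in\M$.
\end{defn}

Write $\K:=\operatorname{span}\{d_0,\Ad d_0,\Ad^2d_0,\dots\}$. A singleton $\M$ describes a known exosystem. The choice $\M=\M_\nu$ says only that $\dim\K\leq\nu$. No stability, observability or non-resonance is assumed.

\subsection{Notation and Definitions}
Norms are Euclidean or spectral, except that $\|\cdot\|_1$ is the sum of absolute values. The $i$th standard basis vector is $e_i$. For a signal $u$ of length $T\geq\ell$, the block-Hankel matrix $\Hk_\ell(u)$ has the columns $u_{[k,k+\ell-1]}:=[u_k^\top\cdots u_{k+\ell-1}^\top]^\top$, $0\leq k\leq T-\ell$. The signal is \emph{persistently exciting of order $\ell$} if $\Hk_\ell(u)$ has full row rank.

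The shift is $(\sigma u)_k=u_{k+1}$. A polynomial $\eta(z)=\sum_{i<\ell}\eta_iz^i$ with $\eta_i\in\R^{1\times m}$ is identified with its row of coefficients. Hence $\eta\Hk_\ell(u)$ lists the samples $0,\dots,T-\ell$ of $\eta(\sigma)u$.

For a monic polynomial $\mu$, let $\E_\mu$ be the space of real scalar sequences $w=(w_0,w_1,\dots)$ with $\mu(\sigma)w=0$. The first $\deg\mu$ samples of $w$ are free and determine the others. The truncations to the first $N$ samples, written as rows, form the space $\E_\mu^N$. Define the margins
\begin{align*}
\gamma_\ell(u,\mu)&:=\min_{\|\eta\|=1,\;w\in\E_\mu^{T-\ell+1}}\|\eta\Hk_\ell(u)-w\|,\\
\gamma_\ell(u)&:=\inf_{\mu\in\M_\nu}\gamma_\ell(u,\mu).
\end{align*}

\begin{defn}[$\M$-excitation]\label{def:exc}
The input $u$ is \emph{$\M$-exciting of order $s$} if $T\geq s+\nu$ and, for every $\mu\in\M$, the signal $\mu(\sigma)u$ of length $T-\nu$ is persistently exciting of order $s$.
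\end{defn}

This is equivalent to $\gamma_s(u,\mu)>0$ for every $\mu\in\M$. Indeed, if $T<s+\nu$, then $\E_\mu^{T-s+1}$ contains every row. Otherwise, $\eta\Hk_s(u)\in\E_\mu^{T-s+1}$ holds exactly when $\eta\Hk_s(\mu(\sigma)u)=0$. Since $\eta\Hk_s(\mu(\sigma)u)=(\mu\eta)\Hk_{s+\nu}(u)$, persistency of excitation of order $s+\nu$ implies $\M_\nu$-excitation of order $s$.

The data matrices of an experiment are
\begin{align*}
Z:=\begin{bmatrix}x_0\;\cdots\;x_{T-L}\\ \Hk_L(u)\end{bmatrix},\qquad
\Delta:=\begin{bmatrix}d_0&\cdots&d_{T-L}\end{bmatrix}.
\end{align*}
It is assumed throughout that $T\geq s$, since otherwise $Z$ cannot have full row rank.

\begin{defn}[Conditioning]
The \emph{conditioning} of an experiment is
\begin{align}\label{eq:kappa}
\kappa:=\min_{\|\theta\|=1,\;\xid}\|\theta Z+\xid\Delta\|,
\end{align}
where $\theta$ and $\xid$ are real rows.
\end{defn}

If $\Pi$ is the orthogonal projector onto $\ker\Delta$, then $\kappa^2$ is the smallest eigenvalue of $Z\Pi Z^\top$. Hence $1/\kappa$ is the largest, over unit vectors $\tau$, of the least norm of a solution to $Zg=\tau$, $\Delta g=0$. It measures how far the DeePC coefficient vector $g$ must move to change the initial state and input while keeping the disturbance. An error $W$ in $\Hk_L(y)$ enters a prediction as $Wg$, so a large $\kappa$ is desirable.

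\section{A Fundamental Lemma for Unknown Exosystems}\label{sec:main}
This section first reduces the conditioning of an experiment to a property of its input. That property is then examined for designed inputs, for almost all inputs, and quantitatively.

\subsection{Eliminating the Plant State}
Let $a(z)=\det(zI-A)$ and $R(z)=\adj(zI-A)$. Split a row $\theta=[\xi\;\;\zeta]$ into $\xi\in\R^{1\times n}$ and a row polynomial $\zeta$ of degree less than $L$. Set
\begin{align}\label{eq:rho}
\eta_\theta:=a\zeta+\xi RB,\qquad
\rho:=\min_{\|\theta\|=1}\frac{\|\eta_\theta\|}{\|a\|_1}.
\end{align}
The polynomial $\eta_\theta$ has degree less than $s$, and $\rho$ depends only on $(A,B,L)$. The next lemma adapts the Cayley--Hamilton argument of the quantitative fundamental lemmas in~\cite{Coulson2023,Berberich2023}. Its qualitative content for a known exosystem is~\cite[Prop.~1]{Liu2026}.

\begin{lem}\label{lem:transfer}
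If $(A,B)$ is controllable and $\mu(\Ad)d_0=0$ with $\mu\in\M_\nu$, then $\rho>0$ and $\kappa\geq\rho\,\gamma_s(u,\mu)$.
\end{lem}
\begin{proof}
Suppose that $\eta_\theta=0$. Since $a$ is monic of degree $n$ and $\xi RB$ has lower degree, $\zeta=0$. Then $\xi(zI-A)^{-1}B=0$, and controllability gives $\xi=0$. Thus $\rho>0$.

Let $f=\theta Z+\xid\Delta$. Its entries are the samples $0,\dots,T-L$ of $\xi x+\zeta(\sigma)u+\xid d$. Applying $R(\sigma)$ to~\eqref{eq:sysx} gives
\begin{align}\label{eq:CH}
a(\sigma)x=R(\sigma)(Bu+\Bd d).
\end{align}
On the samples $0,\dots,T-s$ it follows that $a(\sigma)f=\eta_\theta(\sigma)u+w$, where $w=(\xi R(\sigma)\Bd+a(\sigma)\xid)d$. As $\mu(\sigma)d=0$, one has $w\in\E_\mu$. Therefore
\[
\|a\|_1\|f\|\geq\|a(\sigma)f\|\geq\gamma_s(u,\mu)\|\eta_\theta\|.
\]
Minimizing over $\xid$ and unit $\theta$ proves the claim.
\end{proof}

\subsection{The Exact Condition and the Shortest Experiment}
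The conclusions of~\cite[Th.~2]{Dinkla2024} are the following two properties. The restriction to initial disturbances in $\K$, which is used in the proof given there, is made explicit.
\begin{enumerate}
\item[(P1)] $\im\begin{bmatrix}Z\\ \Delta\end{bmatrix}=\R^{n+mL}\times\K$. In particular, this matrix has rank $n+mL+\dim\K$.
\item[(P2)] $\im\begin{bmatrix}\Hk_L(u)\\ \Hk_L(y)\end{bmatrix}$ is the set of input-output trajectories of~\eqref{eq:sys} of length $L$ with initial disturbance in $\K$.
\end{enumerate}

\begin{thm}[\textbf{Fundamental lemma for unknown exosystems}]\label{thm:exact}
Let $\M\subseteq\M_\nu$ be nonempty. For an input $u$, the following are equivalent:
\begin{enumerate}
\item[(i)] $u$ is $\M$-exciting of order $s$;
\item[(ii)] every $\M$-admissible experiment with input $u$ satisfies \textnormal{(P1)};
\item[(iii)] every $\M$-admissible experiment with input $u$ satisfies \textnormal{(P2)}.
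\end{enumerate}
The least length of such an input is
\begin{align}\label{eq:T0}
T_0:=(m+1)s+\nu-1.
\end{align}
It is attained, for all $\M$ at once, by
\begin{align}\label{eq:pulse}
u_k=\begin{cases}e_i,&k=\nu+is-1,\;\;1\leq i\leq m,\\0,&\text{otherwise.}\end{cases}
\end{align}
\end{thm}

The necessity proof extends the idea in~\cite[Lem.~5]{Shakouri2025} of building a plant from a relation satisfied by the input. Pulse trains were used to obtain ordinary persistency of excitation in~\cite{Alsalti2023}.

\begin{proof}
(i)$\Rightarrow$(ii). Lemma~\ref{lem:transfer} gives $\kappa>0$. Hence $Z$ maps $\ker\Delta$ onto $\R^{n+mL}$, and the image in (P1) equals $\R^{n+mL}\times\im\Delta$. Since $\Delta$ has at least $\nu$ columns, $\im\Delta=\K$.

(ii)$\Rightarrow$(iii). Apply to both sides of (P1) the linear map that sends the initial states and $L$ inputs to the resulting input-output trajectory.

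(iii)$\Rightarrow$(i). Suppose that (i) fails. Then there are $\mu\in\M$, $w\in\E_\mu$ and $\eta\neq0$ of degree less than $s$ with $\eta(\sigma)u=w$ on the samples $0,\dots,T-s$. Choose a monic real polynomial $a$ of degree $n$ such that $\eta(\lambda)\neq0$ at each root $\lambda$ of $a$. Divide to obtain
\[
\eta=a\zeta+\beta,\qquad\deg\beta<n,\quad\deg\zeta<L.
\]
Let $A$ be the companion matrix with
\[
[1\;\;z\;\cdots\;z^{n-1}](zI-A)=a(z)e_n^\top,
\]
and let $C=e_n^\top$. Then $(C,A)$ is observable and $CR(z)=[1\;\;z\;\cdots\;z^{n-1}]$. Let $B$ have the rows $\beta_0,\dots,\beta_{n-1}$. Each left eigenvector of $A$ is a multiple of $[1\;\;\lambda\;\cdots\;\lambda^{n-1}]$ for a root $\lambda$ of $a$. The product of this row with $B$ is $\beta(\lambda)=\eta(\lambda)\neq0$. By the Hautus test, $(A,B)$ is controllable.

Take $d_k=w_{[k,k+\nu-1]}$, which is generated by a companion matrix $\Ad$ of $\mu$. Put $\Bd=-e_1e_1^\top\in\R^{n\times\nu}$, $\Cd=0$ and $D=0$. The experiment is $\M$-admissible, and~\eqref{eq:CH} gives $a(\sigma)y=\beta(\sigma)u-w$. The sequence $f=y+\zeta(\sigma)u$, defined on $0,\dots,T-L$, thus satisfies
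\[
a(\sigma)f=\eta(\sigma)u-w=0\quad\text{on }0,\dots,T-s.
\]
By observability, $x_0$ can be chosen such that $f_0=\dots=f_{n-1}=0$. Then $f=0$. Every trajectory $(\bar u,\bar y)$ in the image in (P2) therefore obeys $\bar y_0+\zeta\bar u_{[0,L-1]}=0$. A trajectory with zero input and initial plant state $e_n$ does not obey this relation, so (P2) fails.

It remains to prove~\eqref{eq:T0}. The matrix $\Hk_s(\mu(\sigma)u)$ has $ms$ rows and $T-\nu-s+1$ columns, so (i) forces $T\geq T_0$. For the input~\eqref{eq:pulse} of length $T_0$, the row $\eta\Hk_s(u)$ consists of $\nu$ zeros followed by a permutation of the $ms$ coefficients of $\eta$. A sequence in $\E_\mu$ that starts with $\nu$ zeros vanishes. Hence $\eta\Hk_s(u)\in\E_\mu^{ms+\nu}$ implies $\eta=0$, for every $\mu\in\M_\nu$.
\end{proof}

By the remark after Definition~\ref{def:exc}, Theorem~\ref{thm:exact} contains~\cite[Th.~2]{Dinkla2024}. Its hypothesis is strictly weaker for all $m$ and $\nu$, because $T_0$ is $m\nu$ below the least length of an input that is persistently exciting of order $s+\nu$. The theorem also shows that knowing the exosystem does not shorten the shortest experiment.

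\subsection{Randomly Chosen Inputs}
The input~\eqref{eq:pulse} is special, whereas data are often collected with random inputs. For these, knowledge of the exosystem does matter. In the next theorem the exceptional null set is common to all plants, exosystems and initial states.

\begin{thm}[\textbf{One sample per unknown parameter}]\label{thm:generic}
Let $\M\subseteq\M_\nu$ be a nonempty finite union of smooth submanifolds, for instance a semialgebraic set, and let $p$ be their largest dimension. If $T\geq T_0+p$, then Lebesgue-almost every input of length $T$ is $\M$-exciting of order $s$. If $T<T_0+p$, then there is a nonempty open set of inputs of which none is $\M$-exciting of order $s$.
\end{thm}
\begin{proof}
A standard dimension count is used twice.

$(\ast)$ \emph{Let $G(t):X\to\R^J$ be surjective linear maps on a finite-dimensional space $X$, depending smoothly on a point $t$ of a manifold of dimension less than $J$. Then $\bigcup_t\ker G(t)$ is a null set.}

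Indeed, the pairs $(x,t)$ with $G(t)x=0$ form a manifold of dimension less than $\dim X$, and the union is its projection.

Put $J=T-s-\nu+1$ and, for $J\geq1$,
\[
F(u,\mu,\eta):=\eta\Hk_s(\mu(\sigma)u)\in\R^{J}.
\]
An input fails to be $\M$-exciting exactly when $F(u,\mu,\eta)=0$ for some $\mu\in\M$ and $\eta\neq0$.

Let $T\geq T_0+p$, so that $J\geq ms+p$. For $\eta\neq0$, the linear map $F(\cdot,\mu,\eta)$ is surjective: its values can be assigned one after another through the highest nonzero coefficient of $\mu\eta$. The pairs $(\mu,\eta)$ with $\mu\in\M$ and $\|\eta\|=1$ form finitely many manifolds of dimension at most $p+ms-1$. The first claim follows from $(\ast)$.

For $p=0$, the second claim is part of Theorem~\ref{thm:exact}. Let $p\geq1$. Truncation is an open map that sends failing inputs to failing inputs. It therefore suffices to treat $T=T_0+p-1$, for which $J=ms+p-1$. Fix $\mu$ in a $p$-dimensional submanifold contained in $\M$. The tangent space $Q$ at $\mu$ is a $p$-dimensional space of polynomials of degree less than $\nu$.

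\emph{Step 1: there is $w\in\E_\mu$ such that the map
\begin{align}\label{eq:tangent}
Q\to\R^p,\qquad q\mapsto(q(\sigma)w)_{[0,p-1]}
\end{align}
is bijective.} For a unit vector $q\in Q$, define $G(q):\E_\mu\to\R^p$ by $G(q)w=(q(\sigma)w)_{[0,p-1]}$. The $q$ for which $G(q)$ is surjective form an open subset of a sphere of dimension $p-1$. By $(\ast)$, almost every $w$ avoids all the corresponding kernels.

Now let $G(q)$ not be surjective. The space $q(\sigma)\E_\mu$ is finite-dimensional and shift-invariant. If $\mu_q$ is the minimal polynomial of $\sigma$ on this space, then the space lies in $\E_{\mu_q}$ and has dimension at least $\deg\mu_q$. It thus equals $\E_{\mu_q}$, and the lack of surjectivity gives $\deg\mu_q<p$. Consequently, $G(q)w=0$ implies $q(\sigma)w=0$, and hence $\det[w_{i+j}]_{i,j=0}^{\nu-1}=0$. This determinant is a polynomial on $\E_\mu$. It equals $\pm1$ when $w_0=\dots=w_{\nu-2}=0$ and $w_{\nu-1}=1$, so it vanishes only on a null set. For almost every $w$, the map~\eqref{eq:tangent} is therefore injective, and so bijective.

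\emph{Step 2: a failure that persists under perturbation.} Let $v$ have length $T-\nu=J+s-1$, with $v_{p+is-1}=e_i$ for $1\leq i\leq m$ and all other samples zero. The last pulse is at time $J$, which is in range because $s\geq2$. Let $u$ solve $\mu(\sigma)u=v$ with $u_k=w_ke_m$ for $k<\nu$. The last channel of $v$ vanishes before time $J$, so the last channel of $u$ equals $w$ up to time $J+\nu-1$. For the constant polynomial $\eta=e_m^\top$ this gives $F(u,\mu,\eta)=0$.

At this zero, the derivative of $F$ with respect to $(\mu,\eta)$ maps $(q,\dot\eta)\in Q\times\R^{ms}$ to
\[
(q(\sigma)w)_{[0,J-1]}^\top+\dot\eta\Hk_s(v).
\]
The second term ranges over all rows whose first $p$ entries vanish. By Step~1, the first $p$ entries of the first term are arbitrary. Hence the derivative is surjective. By the implicit function theorem, every $u'$ near $u$ admits $\mu'\in\M$ and $\eta'\neq0$ with $F(u',\mu',\eta')=0$.
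\end{proof}

In particular, the threshold for a completely unknown exosystem is $(m+1)s+2\nu-1$.

\subsection{Experiment Length and Noise Amplification}
The preceding theorems ensure only that $\kappa>0$. If the input entries lie in $[-1,1]$, then $\kappa\leq\sqrt T$, as follows by selecting one input row of $Z$ in~\eqref{eq:kappa}. The next theorem describes how much of this ideal value can be guaranteed.

\begin{thm}[\textbf{Length versus conditioning}]\label{thm:cond}
There is an absolute constant $c\in(0,1]$ such that the following holds for all $n,m,L,\nu$, for inputs of length $T$ with entries in $[-1,1]$, and with $\rho$ as in~\eqref{eq:rho}.
\begin{enumerate}
\item[(i)] If $T\geq17(ms+\nu)$, there is an input for which every $\M_\nu$-admissible experiment satisfies
\begin{align}\label{eq:lower}
\kappa\geq c\,\rho\sqrt T\;2^{-102\,s\nu/T}.
\end{align}
\item[(ii)] For every input with $T\geq s$, there is an $\M_\nu$-admissible experiment with a periodic disturbance, $\rho=1$, and
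\begin{align}\label{eq:upper}
\kappa\leq10\sqrt T\;2^{-s\nu/(4T)}.
\end{align}
\end{enumerate}
\end{thm}

The bound~\eqref{eq:lower} does not depend on $\Ad$, $\Bd$, $x_0$ or $d_0$. It covers unstable, repeated and arbitrarily close modes of the exosystem. Part (i) is proved in two stages: a random input gives a bound that is exponential in the depth of the Hankel matrix, and stretching this input then reduces the effective depth from $s$ to order $1+s\nu/T$.

\subsubsection{A random input for small depths}
The first lemma bounds the size of the set of all possible disturbances.

\begin{lem}\label{lem:net}
For $N>\nu$ and $r,r_0>0$, the set of $w\in\bigcup_{\mu\in\M_\nu}\E_\mu^N$ with $\|w\|\leq r_0$ has an $r$-net with at most $2^N(1+2r_0/r)^{4\nu}$ points.
\end{lem}
\begin{proof}
Regard $\mu(\sigma)w=0$ as $N-\nu$ quadratic equations in $(\mu,w)\in\mathbb C^\nu\times\mathbb C^N$. The solution set is the graph of a polynomial map of $(\mu,w_0,\dots,w_{\nu-1})$, so it is an irreducible variety of dimension $2\nu$. By B\'ezout's inequality its degree is at most $2^N$, and passing to the closure of a linear image does not increase the degree~\cite{Heintz1983}. The Zariski closure $V\subseteq\mathbb C^N$ of its projection is thus irreducible, of dimension $t\leq2\nu$ and degree at most $2^N$. It contains the set in question, and in particular the origin.

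Let $\omega_t$ be the volume of the unit ball of $\mathbb C^t$. For every ball $\mathcal B$ of radius $\varrho$ centred at a point of $V$,
\[
\omega_t\varrho^{2t}\leq\operatorname{vol}_{2t}(V\cap\mathcal B)\leq(\deg V)\,\omega_t\varrho^{2t}.
\]
These are Lelong's lower bound for analytic sets and the classical volume bound for algebraic sets; see~\cite{Chirka1989}. Around the points of an $r$-separated subset, the open balls of radius $r/2$ are disjoint and lie in the ball of radius $r_0+r/2$ about the origin. Such a subset therefore has at most $2^N(1+2r_0/r)^{2t}$ points. A maximal one is an $r$-net.
\end{proof}

The next proof combines a net with a small-ball estimate, as is usual in the study of smallest singular values of random matrices~\cite{Rudelson2009}.

\begin{lem}\label{lem:random}
There is an absolute constant $c_0>0$ with the following property. If $\ell\geq1$ and $N\geq2m\ell+8\nu$, then some $\R^m$-valued signal $v$ of length $N+\ell-1$ with entries in $[-1,1]$ has $\gamma_\ell(v)\geq c_08^{-\ell}\sqrt N$.
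\end{lem}
\begin{proof}
Draw the entries of $v$ independently and uniformly from $[-1,1]$, and put $H=\Hk_\ell(v)$. The matrix $\Hk_1(v)$ has at most $N$ rows and $2N$ columns, with independent, centred, bounded entries. By~\cite[Th.~4.4.5]{Vershynin2018}, there is an absolute $K\geq1$ such that $\|\Hk_1(v)\|\leq K\sqrt N$ with probability at least $3/4$. Since $H$ stacks $\ell$ submatrices of $\Hk_1(v)$, this event implies
\begin{align}\label{eq:norm}
\|H\|\leq\Lambda\sqrt N,\qquad\Lambda:=K\sqrt\ell.
\end{align}

Fix a unit row $\eta$. Write $(\eta H)^\top=Mv_{[0,N+\ell-2]}$, where $M$ has the blocks $M_{k,t}=\eta_{t-k}$. Then $MM^\top$ is the $N\times N$ Toeplitz matrix with symbol $\|\eta(z)\|^2$, $|z|=1$. By the Fej\'er--Riesz theorem, this symbol equals $|\phi(z)|^2$ for a real scalar polynomial
\[
\phi(z)=\phi_0\prod_{i=1}^{\ell-1}(1-\alpha_iz),\qquad|\alpha_i|\leq1.
\]
The symbol has mean one, so $1\leq\max_{|z|=1}|\phi(z)|\leq2^{\ell-1}|\phi_0|$. The $N\times(N+\ell-1)$ matrix $\Phi=[\phi_{t-k}]$ satisfies $\Phi\Phi^\top=MM^\top$, and its first $N$ columns form a triangular matrix with diagonal $\phi_0$. The Cauchy--Binet formula yields
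\[
\det(MM^\top)^{1/2}\geq|\phi_0|^N\geq2^{-(\ell-1)N}.
\]
By Ball's theorem~\cite{Ball1989}, a central section of codimension $N$ of a cube with unit sides has volume at most $2^{N/2}$. By the Brunn--Minkowski inequality, parallel sections are no larger. Each $N$-dimensional orthogonal projection of $v_{[0,N+\ell-2]}$ thus has density at most $2^{-N/2}\leq1$, and so $\eta H$ has density at most $2^{(\ell-1)N}$. A ball of radius $r\sqrt N$ in $\R^N$ has volume at most $(\sqrt{2\pi e}\,r)^N$. Hence, for every fixed $w$ and $\epsilon>0$,
\begin{align}\label{eq:smallball}
\mathbb P\big(\|\eta H-w\|\leq3\epsilon\sqrt N\big)\leq(13\cdot2^{\ell-1}\epsilon)^N.
\end{align}

Let $\epsilon\leq1$. Fix an $(\epsilon/\Lambda)$-net of the unit sphere in $\R^{m\ell}$ with at most $(3\Lambda/\epsilon)^{m\ell}$ points. Fix also the net of Lemma~\ref{lem:net} for $r=\epsilon\sqrt N$ and $r_0=2\Lambda\sqrt N$, which has at most $2^N(5\Lambda/\epsilon)^{4\nu}$ points.

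Suppose that~\eqref{eq:norm} holds and $\gamma_\ell(v)<\epsilon\sqrt N$. Then $\|\eta H-w\|<\epsilon\sqrt N$ for some unit $\eta$ and some $w\in\E_\mu^N$, $\mu\in\M_\nu$, and necessarily $\|w\|\leq r_0$. The nearest net points satisfy $\|\eta'H-w'\|\leq3\epsilon\sqrt N$. By~\eqref{eq:smallball} and $m\ell+4\nu\leq N/2$, this has probability at most
\[
2^N(5\Lambda/\epsilon)^{N/2}(13\cdot2^{\ell-1}\epsilon)^N=(845\cdot4^\ell\Lambda\epsilon)^{N/2}.
\]
Take $\epsilon=c_08^{-\ell}$ with $c_0=1/(4000K)$. Since $\sqrt\ell\leq2^\ell$, the last expression is at most $2^{-N}\leq1/2$. Thus $\gamma_\ell(v)\geq\epsilon\sqrt N$ with probability at least $1/4$.
\end{proof}

\subsubsection{Stretching the input}
The construction rests on the fact that subsampling a disturbance does not raise its order. To retain the input power, it uses flat polynomials. There is an absolute $\delta>0$ such that, for each $b\geq1$, some polynomial $\psi$ of degree less than $b$ with coefficients in $[-1,1]$ satisfies
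\begin{align}\label{eq:flat}
|\psi(z)|\geq\delta\sqrt b\qquad\text{for }|z|=1.
\end{align}
For $b\geq3$ this follows from~\cite[Th.~1.1]{Balister2020}, with coefficients $\pm1$. For $b\leq2$ take $\psi=1$.

\begin{proof}[Proof of Theorem~\ref{thm:cond}(i)]
Put $N=T-s+1$. As $s\leq T/17$, one has $N\geq16T/17\geq16(ms+\nu)$. Define
\[
b=\min\Big\{s,\Big\lfloor\frac N{16\nu}\Big\rfloor\Big\},\quad
\ell=\Big\lceil\frac{s-1}b\Big\rceil+1,\quad
N'=\Big\lfloor\frac Nb\Big\rfloor.
\]
Then $\ell\leq s/b+2\leq3s/b$, and therefore
\[
2m\ell+8\nu\leq\frac{6ms}b+\frac N{2b}\leq\frac Nb.
\]
The left side is an integer, so it is at most $N'$. Moreover, $b=s$ or $b\geq N/(32\nu)$, which gives
\begin{align}\label{eq:ell}
\ell\leq3+32s\nu/N\leq3+34s\nu/T.
\end{align}
Take $v$ from Lemma~\ref{lem:random} for $(\ell,N')$ and $\psi$ from~\eqref{eq:flat}. Define
\[
u_{bt+r}=\psi_rv_t,\qquad0\leq r<b,
\]
and truncate $u$, or append zeros, to obtain length $T$. Its entries lie in $[-1,1]$.

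Let $\eta$ be a unit row polynomial of degree less than $s$, and write $\eta(z)\psi(1/z)=\sum_jh_jz^j$. The rows $h_j$ vanish unless $-b<j<s$. For $0\leq t<N'$ and $0\leq r<b$, one has $bt+r<N$ and
\begin{align*}
(\eta(\sigma)u)_{bt+r}&=\sum_{i,l}\eta_i\psi_{r+i-bl}\,v_{t+l}
=\sum_{l=0}^{\ell-1}h_{bl-r}\,v_{t+l}.
\end{align*}
For fixed $r$, these samples form the row $h^{(r)}\Hk_\ell(v)$, where $h^{(r)}=[h_{-r}\;\;h_{b-r}\;\cdots\;h_{b(\ell-1)-r}]$. Each $h_j$ with $-b<j<s$ occurs in exactly one $h^{(r)}$. Parseval's identity and~\eqref{eq:flat} give $\sum_r\|h^{(r)}\|^2\geq\delta^2b$.

Let $w\in\E_\mu$ with $\mu\in\M_\nu$, and let $S$ be a companion matrix of $\mu$. Each subsampled sequence $(w_{bt+r})_{t\geq0}$ is annihilated by the characteristic polynomial of $S^b$, which belongs to $\M_\nu$. Summing over $r$ gives
\begin{align*}
\sum_{k=0}^{N-1}\big|(\eta(\sigma)u)_k-w_k\big|^2
&\geq\gamma_\ell(v)^2\sum_r\|h^{(r)}\|^2\\
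&\geq c_0^2\delta^2\,64^{-\ell}\,bN'.
\end{align*}
Since $bN'\geq N/2\geq T/4$, inequality~\eqref{eq:ell} yields
\[
\gamma_s(u)\geq2^{-10}c_0\delta\sqrt T\;2^{-102s\nu/T}.
\]
Lemma~\ref{lem:transfer} now gives~\eqref{eq:lower}.
\end{proof}

\subsubsection{A periodic disturbance that masks the input}
A disturbance of order $\nu$ can occupy a frequency band of width of order $\nu/T$. A filter of length $s$ can be concentrated on that band up to an error that is exponentially small in $s\nu/T$. This is the phenomenon behind the ill-conditioning of contiguous Fourier submatrices~\cite{Barnett2022}. The proof below uses an elementary filter and averages over the location of the band.

\begin{proof}[Proof of Theorem~\ref{thm:cond}(ii)]
Let $v$ be the first channel of $u$, extended $T$-periodically to $\mathbb Z$. Take the shift register
\[
x_k=[v_{k-n}\;\cdots\;v_{k-1}]^\top,\qquad\Bd=0,
\]
which also fixes $x_0$. The output matrices are arbitrary, so the disturbance may act on the output. This plant is controllable, with $a=z^n$ and $RB=[1\;\;z\;\cdots\;z^{n-1}]^\top e_1^\top$. Thus $\theta\mapsto\eta_\theta$ is an isometry and $\rho=1$. For every real scalar polynomial $h$ of degree less than $s$, there is a row $\theta$ with $\|\theta\|=\|h\|$ and
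\begin{align}\label{eq:register}
(\theta Z)_k=(h(\sigma)v)_{k-n},\qquad0\leq k\leq T-L.
\end{align}
These indices $k-n$ are distinct modulo $T$.

Put $q=\max\{0,\lfloor(\nu-2)/4\rfloor\}$ and $j=\lfloor sq/T\rfloor$. From $q\geq(\nu-5)/4$ and $s\leq T$ it follows that $j\geq s\nu/(4T)-9/4$. As $2^{13/4}<10$, it suffices to achieve $\kappa\leq2^{1-j}\sqrt T$. For $j=0$ this holds with $d=0$. Let $j\geq1$, so that $q\geq1$ and $4q+2\leq\nu$.

With $b=\lceil T/q\rceil$, define
\[
h(z)=\Big(\frac{1+z+\dots+z^{b-1}}b\Big)^j.
\]
Its degree is $j(b-1)<jT/q\leq s$, and $h(1)=1$ implies $\|h\|^2\geq1/s$. Let $\lambda=e^{2\pi\mathrm i/T}$, and represent residues modulo $T$ by integers in $(-T/2,T/2]$. For a nonzero residue $l$, the bound $|\sin(\pi l/T)|\geq2|l|/T$ gives $|h(\lambda^l)|\leq(q/(2|l|))^j$. Comparison with an integral shows that
\begin{align}\label{eq:tail}
\sum_{|l|>q}|h(\lambda^l)|^2\leq\frac{2q\,4^{-j}}{2j-1}\leq4^{1-j}\,T\|h\|^2,
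\end{align}
where the last step uses $qs/T<j+1\leq2(2j-1)$.

Expand $v_k=\sum_l\hat v_l\lambda^{lk}$, so that $\sum_l|\hat v_l|^2\leq1$. For a residue $r$, let $h^{(r)}(z)=h(\lambda^{-r}z)$. Its coefficient vector has norm $\|h\|$, and $h^{(r)}(\sigma)v$ has the coefficient $h(\lambda^l)\hat v_{r+l}$ at frequency $r+l$. Let $w^{(r)}$ be the part of this signal with $|l|\leq q$. Over one period,
\[
\|h^{(r)}(\sigma)v-w^{(r)}\|^2=T\sum_{|l|>q}|h(\lambda^l)|^2|\hat v_{r+l}|^2.
\]
The average of this quantity over the $T$ residues $r$ is at most the left side of~\eqref{eq:tail}. Hence some $r$ satisfies
\begin{align}\label{eq:mask}
\|h^{(r)}(\sigma)v-w^{(r)}\|^2\leq4^{1-j}\,T\|h\|^2.
\end{align}

Let $\mu_0$ be the real monic polynomial with a simple root at each distinct number among $\lambda^{\pm(r+l)}$, $|l|\leq q$. Its degree is at most $4q+2\leq\nu$. Choose a controllable pair $(\Ad,d_0)$ such that $\Ad$ has characteristic polynomial $\mu_0$. The disturbance is then $T$-periodic, the experiment is $\M_\nu$-admissible, and the components of $d$ span $\E_{\mu_0}$. This space contains the real and imaginary parts of $(w^{(r)}_{k-n})_{k\geq0}$. Apply~\eqref{eq:kappa} and~\eqref{eq:register} to the real and imaginary parts of the coefficient vector of $h^{(r)}$, and add the squared inequalities. By~\eqref{eq:mask}, $\kappa^2\|h\|^2\leq4^{1-j}T\|h\|^2$, as required.
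\end{proof}

The obstruction is not peculiar to the shift register. The same argument, applied only to the rows of $\Hk_L(u)$, gives for each input a periodic disturbance such that $\kappa\leq10\sqrt T\,2^{-L\nu/(4T)}$ for \emph{every} plant.

\subsubsection{Implications for well-conditioned experiments}
The two bounds determine the length of a well-conditioned experiment up to a constant factor.

\begin{cor}\label{cor:length}
Fix $0<\epsilon\leq c/64$. Let $T_\epsilon$ be the least length $T$ of an input with entries in $[-1,1]$ that ensures $\kappa\geq\epsilon\rho\sqrt T$ in every $\M_\nu$-admissible experiment. Then
\[
\max\Big\{T_0,\;\frac{s\nu}{4\log_2(10/\epsilon)}\Big\}\leq T_\epsilon\leq17s(m+\nu).
\]
Thus $T_\epsilon=\Theta(s(m+\nu))$, with constants depending only on $\epsilon$.
\end{cor}
\begin{proof}
For $T=17s(m+\nu)$, Theorem~\ref{thm:cond}(i) applies and $102s\nu/T\leq6$. This proves the upper bound. Conversely,~\eqref{eq:upper} requires $\epsilon\leq10\cdot2^{-s\nu/(4T)}$. If $T<T_0$, the proof of Theorem~\ref{thm:exact} provides an admissible experiment with $[C\;\;\zeta]Z=0$, for which $\kappa=0$.
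\end{proof}

In contrast, consider the length $T=(m+1)(s+\nu)-1$, at which persistency of excitation of order $s+\nu$ first becomes possible. There,~\eqref{eq:upper} shows that the worst-case value of $\kappa/(\rho\sqrt T)$ is exponentially small in $\min\{s,\nu\}/(m+1)$, for every input with entries in $[-1,1]$.

\section{Examples}\label{sec:examples}
The following values are evaluations of the theorems and do not rely on simulation.

\subsection{A Scalar Plant}
Let $n=m=L=\nu=1$ and $\M=\M_1$, so that $T_0=4$. An input of length four is $\M$-exciting of order two exactly when
\[
(u_1-\lambda u_0)(u_3-\lambda u_2)-(u_2-\lambda u_1)^2
\]
has no real root $\lambda$. For the input $(0,0,1,0)$ from~\eqref{eq:pulse}, this polynomial is $-1$. For $(0,1,0,1)$ it is $1-\lambda^2$, whose sign change persists under perturbation. Hence four designed samples suffice, whereas almost sure success takes five, in agreement with Theorem~\ref{thm:generic}.

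\subsection{A Lifted Plant with an Uncertain Disturbance Period}
Lifting a $P$-periodic plant with $r$ inputs gives an LTI plant with $m=rP$ inputs~\cite{Li2022,Dinkla2024}. An exosystem matrix $S$ becomes $\Ad=S^P$, and $T$ counts periods. The sufficiency statements above apply whenever the lifted pair $(A,B)$ is controllable. The necessity statements refer to the class of all controllable LTI plants of the lifted dimensions.

Suppose that the disturbance consists of an offset and $h$ harmonics of a frequency $\omega$ that is known only to lie in an interval of positive length. Then $\nu=2h+1$, and $\M$ consists of the polynomials
\[
(z-1)\prod_{i=1}^h\big(z^2-2\cos(iP\omega)z+1\big).
\]
Their coefficients are polynomials in $\cos(P\omega)$, not all constant, so $\M$ is semialgebraic of dimension one. An uncertain period, a topic raised in~\cite{Dinkla2024}, thus costs a random input one extra period of data when it affects the disturbance alone. Table~\ref{tab:lengths} lists the lengths for $h=10$, $L=3$ and the plant dimensions $n=3$, $r=1$, $P=20$ of~\cite{Dinkla2024}.

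\begin{table}[t]
\centering
\caption{Periods of data for $m=20$, $s=6$ and $\nu=21$.}
\label{tab:lengths}
\begin{tabular}{lll}
\hline
Input & Exosystem & $T$\\
\hline
Persistently exciting of order $s+\nu$~\cite{Yu2021} & unknown & $566$\\
Almost every input (Theorem~\ref{thm:generic}) & unknown & $167$\\
Almost every input (Theorem~\ref{thm:generic}) & uncertain $\omega$ & $147$\\
Input~\eqref{eq:pulse} (Theorem~\ref{thm:exact}) & unknown & $146$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conclusion}
The inputs that validate the fundamental lemma for all controllable plants of a given order, under a linear exosystem with polynomial in a prescribed family, have been characterized. For a completely unknown exosystem of order $\nu$, three lengths arise. A designed input needs $(m+1)s+\nu-1$ samples, almost sure success needs $(m+1)s+2\nu-1$, and good conditioning with bounded inputs needs $\Theta(s(m+\nu))$.

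The constants in the exponents of Theorem~\ref{thm:cond} have not been optimized, and the input in its first part is obtained by a probabilistic argument. The exact exponent, a deterministic construction, and closed-loop guarantees for the resulting predictive controller remain open.

\end{document}
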